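\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\renewcommand{\P}{\mathcal P}
\newcommand{\X}{\mathcal X}
\newcommand{\Cone}{\mathcal C}
\newcommand{\N}{\mathcal N}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\fac}{\mathrm{fac}}
\newcommand{\ulim}{\lim\nolimits_{\mathcal U}}

\title[Finite tests in the discontinuous two-dimensional case]
{Finite Tests for Extreme Functions and Facets in\\
Gomory and Johnson's Infinite Group Problem:\\
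The Discontinuous Two-Dimensional Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hildebrand, K\"oppe and Xu gave a finite test for extremality and facetness of
minimal valid functions for the two-row infinite group problem that are
continuous and piecewise linear over the standard triangulation $\P_q$. We
remove the hypothesis of continuity. Extreme functions and facets are then
different classes. We characterize each of them by a condition on the polytope
of minimal functions that are piecewise linear over $\P_{mq}$, for any
$m\ge3$, and both conditions can be checked in time polynomial in $q$. The facet
test appears to be new even for one row. Both tests come from one theorem on
systems of functional inequalities: if such a system has a nonzero bounded
solution, measurable or not, then it has a nonzero solution that is a polynomial
of degree at most three on each face of $\P_q$.
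\end{abstract}

\maketitle

\section{Introduction}

The infinite group problem of Gomory and Johnson \cite{GJ} describes cutting
planes for integer programs through functions that are evaluated on the columns
of a simplex tableau. The undominated functions are called \emph{minimal}. The
strongest minimal functions are the \emph{extreme functions} and the
\emph{facets}, and a basic algorithmic task is to recognize them. The survey
\cite{survey} gives the history of the subject.

These functions need not be continuous. The function behind Gomory's fractional
cut already has jumps, and Dey, Richard, Li and Miller \cite{DRLM} established
discontinuous functions as members of the hierarchy of extreme functions. For
more than one row, however, the published recognition algorithms that we know of
all assume continuity.

\subsection{Recent Literature}
For one row, Basu, Hildebrand and K\"oppe \cite{BHK1} gave an algorithm that
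decides extremality of piecewise linear functions with rational breakpoints,
with or without jumps. For two rows, they treated continuous functions on the
standard triangulation $\P_q$ that are diagonally constrained \cite{BHK3}.
Hildebrand, K\"oppe and Xu \cite{HKX} removed the last condition. They showed
that a continuous minimal function over $\P_q$ is a facet if and only if it is
extreme, if and only if its restriction to $\frac1{mq}\Z^2$ is extreme, where
$m\ge3$. This is the closest earlier result.

Two findings of K\"oppe and Zhou show what can happen without continuity.
First, there is an extreme function with breakpoints in $\frac18\Z$ that is not
a facet \cite[Section~6]{KZfacets}. So the equivalences of \cite{HKX} cannot
hold as stated. Second, there is a piecewise linear minimal function, with some
irrational breakpoints, that is not extreme although it has no piecewise
continuous perturbation \cite{KZ6}. So regularity of perturbations cannot be
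taken for granted.

\subsection{Contributions}
Let $\pi$ be any minimal function that is affine on each open triangle and each
open edge of $\P_q$. Its values on triangles, edges and vertices need not match.
Fix $m\ge3$, and let $\Pi_{mq}$ be the polytope of all minimal functions of this
kind over $\P_{mq}$. Our main result, Theorem~\ref{thm:main}, says the following.
\begin{itemize}
\item $\pi$ is extreme if and only if it is a vertex of $\Pi_{mq}$.
\item $\pi$ is a facet if and only if no other member of $\Pi_{mq}$ satisfies
all additivity relations of $\pi$.
\end{itemize}
The first condition is a rank computation and the second is decided by linear
programming. For continuous $\pi$ we recover the theorem of \cite{HKX}, with the
same bound on $m$ and without using that theorem. We also obtain a finite facet
test for discontinuous functions of one variable; we know of no earlier one. The
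proofs apply to triangulations with any three rational edge directions. Other
complexes, more rows, and weak facets are not treated.

There are two obstacles that do not arise in \cite{HKX}. A perturbation is only
known to be bounded, so it may be nonmeasurable and need not have limits at the
boundary of a face. Moreover, for facets, a relation that is tight only in the
limit gives an inequality instead of an equation, and the Interval Lemma says
nothing about inequalities. Theorem~\ref{thm:cubic} overcomes both: whenever a
nonzero perturbation exists, a piecewise cubic one exists.

\subsection{Outline}
Section~\ref{sec:group} recalls definitions and earlier results.
Section~\ref{sec:cells} expresses extremality and facetness as the triviality of
a cone of functions. Section~\ref{sec:traces} attaches measurable functions and
boundary values to an arbitrary bounded function, in a way that preserves the
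inequalities defining the cone. Section~\ref{sec:cubic} proves the theorem on
cubic perturbations, and Section~\ref{sec:main} deduces the main result. Two
proofs are postponed to the appendix.

\section{The Infinite Group Problem}\label{sec:group}

\subsection{Minimal functions, extreme functions and facets}
Let $G$ be a group with $\Z^k\subseteq G\subseteq\R^k$ and let
$f\in G\setminus\Z^k$. The solutions of the group problem $R_f(G,\Z^k)$ are the
finitely supported functions $y\colon G\to\Z_+$ with $\sum_r r\,y(r)\in f+\Z^k$.
A function $\pi\colon G\to\R_+$ is \emph{valid} if $\sum_r\pi(r)y(r)\ge1$ for
every solution. Write $P(\pi)$ for the set of solutions that give equality. A
valid function $\pi$ is
\begin{itemize}
\item \emph{minimal} if no other valid function is pointwise at most $\pi$;
\item \emph{extreme} if it is not the midpoint of two distinct valid functions;
\item a \emph{facet} if no other valid function $\pi'$ has
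$P(\pi)\subseteq P(\pi')$.
\end{itemize}
Unless we say otherwise, $G=\R^2$, and \emph{periodic} means periodic modulo
$\Z^2$.

\begin{theorem}[Gomory and Johnson \cite{GJ}]\label{thm:GJ}
A function $\pi\colon G\to\R_+$ is minimal if and only if it vanishes on $\Z^k$,
is subadditive, and is symmetric, that is, $\pi(x)+\pi(f-x)=1$ for all $x$.
\end{theorem}

In particular, minimal functions are periodic and take values in $[0,1]$. If a
minimal function is the midpoint of two valid functions, then both are minimal
\cite[Lemma~1.4]{BHK3}.

We write subadditivity in a form that treats its three arguments alike. Put
\[
 \X=\{X=(X^1,X^2,X^3)\in(\R^2)^3 : X^1+X^2+X^3=f\},\qquad p_a(X)=X^a ,
\]
and, for a function $\theta$ on $\R^2$, put
$S\theta(X)=\theta(X^1)+\theta(X^2)+\theta(X^3)$. If $\pi$ is symmetric, then
\[
 \Delta\pi(X):=S\pi(X)-1=\pi(X^1)+\pi(X^2)-\pi(X^1+X^2).
\]
The \emph{additivity domain} $E(\pi)\subseteq\X$ of a minimal function is the
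zero set of $\Delta\pi$.

\begin{theorem}[Facet Theorem]\label{thm:facet}
A minimal function $\pi$ is a facet if and only if it is the only minimal
function $\pi'$ with $E(\pi)\subseteq E(\pi')$.
\end{theorem}

Sufficiency is \cite[Theorem~3.1]{BHKM}, which goes back to \cite{Tspace}.
Necessity is proved for one row in \cite[Lemma~4.3, Theorem~4.4]{KZfacets}, by an
argument that works in every dimension. Indeed, if $y\in P(\pi)$ and the points
of $y$ are added one at a time, then $\pi$ is additive at each step. Hence so is
$\pi'$, and $y\in P(\pi')$.

\subsection{Piecewise linear functions}
Fix linearly independent linear forms $\ell_1,\ell_2$ on $\R^2$ with integer
coefficients, and put $\ell_3=-\ell_1-\ell_2$. For a positive integer $q$, the
lines $\ell_i(x)\in\frac1q\Z$, $i=1,2,3$, define a periodic triangulation $\P_q$.
Its vertices form a lattice $\Gamma_q\supseteq\Z^2$, and $\P_{mq}$ refines
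$\P_q$. The choice $\ell_1(x)=x_1$, $\ell_2(x)=x_2$ gives the \emph{standard
triangulation}, with $\Gamma_q=\frac1q\Z^2$. Any three rational directions arise
from a suitable choice.

In this paper a \emph{face} of $\P_q$ is always relatively open. Thus the
vertices, edges and triangles partition the plane. We write $\lambda_v$ for the
barycentric coordinate of a closed face $\cl I$ that belongs to its vertex $v$.
On a triangle, each $\lambda_v$ is an affine function of one of the $\ell_i$.

A periodic function $\theta$ is \emph{piecewise linear} (\emph{piecewise cubic})
over $\P_q$ if it agrees on each face with a polynomial of degree at most one (at
most three). No continuity is required. The continuous extension of $\theta|_I$
to $\cl I$ is denoted by $\theta_I$. We assume throughout that
$f\in\Gamma_q\setminus\Z^2$.

\subsection{Restriction to finite group problems}
The result that we extend is the following.

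\begin{theorem}[{\cite[Theorem~7.1]{HKX}}]\label{thm:HKX}
Let $m\ge3$, and let $\pi$ be minimal, continuous, and piecewise linear over the
standard triangulation $\P_q$. Then $\pi$ is a facet if and only if it is
extreme, if and only if its restriction to $\frac1{mq}\Z^2$ is extreme for
$R_f(\frac1{mq}\Z^2,\Z^2)$.
\end{theorem}

\section{Cells and Cones of Perturbations}\label{sec:cells}

From now on, $\pi$ is a minimal function that is piecewise linear over $\P_q$.

\subsection{Triangulation properties}
For sets $K_1,K_2,K_3\subseteq\R^2$, put
$F(K_1,K_2,K_3)=(K_1\times K_2\times K_3)\cap\X$. A \emph{cell} is a nonempty set
$F=F(I_1,I_2,I_3)$, where the $I_a$ are faces of $\P_q$. The cells are the
relatively open faces of a hyperplane arrangement in $\X$. In particular,
$\cl F=F(\cl I_1,\cl I_2,\cl I_3)$ is a polytope, and the relative interiors of
its faces are cells. There are finitely many cells up to integer translations.

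Part (i) of the next lemma is the unimodularity property used in
\cite{BHK3,HKX}.

\begin{lemma}\label{lem:cells}
Let $F=F(I_1,I_2,I_3)$ be a cell.
\begin{enumerate}[\rm(i)]
\item The vertices of $\cl F$ lie in $\Gamma_q^3$, and $p_a(F)=I_a$ for
$a=1,2,3$.
\item If $I_3$ is a triangle, then $\dim F=\dim I_1+\dim I_2\ge2$.
\item If $\dim F\le2$, then $\cl F$ is a simplex.
\item If $I_3$ is a triangle and neither $I_1$ nor $I_2$ is a vertex, then for
each $z\in I_3$ there is $Y\in\cl F$ such that $Y^3=z$ and both $Y^1$ and $Y^2$
lie in edges.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $X\in\X$, the $3\times3$ matrix $(q\ell_i(X^a))$ has integer row and
column sums. So no row or column contains exactly one noninteger entry. If there
are noninteger entries, they therefore contain a cycle of the bipartite graph on
rows and columns. Alternately adding and subtracting a small number along the
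cycle moves $X$ within its cell. Hence cells of dimension zero lie in
$\Gamma_q^3$. It follows that $p_a(\cl F)$ is the convex hull of some vertices of
the simplex $\cl I_a$. It meets $I_a$, so it equals $\cl I_a$. Now take relative
interiors.

(ii) The map $X\mapsto(X^1,X^2)$ identifies $F$ with a relatively open subset of
$I_1\times I_2$. The inequality follows from (i).

(iii) Let $\dim F=2$. If some $I_a$ is a triangle, then $p_a$ maps $F$
bijectively onto it. Otherwise the $I_a$ are three parallel edges, and $F$ is
affinely isomorphic to the triangle $\{s\in(0,1)^3:s_1+s_2+s_3=j\}$ for $j=1$ or
$j=2$.

(iv) By (i), the compact convex sets $\cl I_1$ and $f-z-\cl I_2$ intersect. On
each of them every $\ell_i$ varies by at most $1/q$, and some $\ell_i$ varies by
exactly $1/q$. So neither lies in the interior of the other, and their boundaries
in $\R^2$ have a common point $Y^1$. Both $Y^1$ and $Y^2=f-z-Y^1$ lie on lines of
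the triangulation. If one of them were a vertex, then $z$ would lie on such a
line too.
\end{proof}

By (i), if $Y=\sum_V\mu_VV$ is a convex combination of vertices of $\cl F$, then
the barycentric coordinates of $Y^a$ in $\cl I_a$ are
\begin{equation}\label{eq:aggregate}
 \lambda_v(Y^a)=\sum_{V:\;V^a=v}\mu_V .
\end{equation}

\subsection{Cones of perturbations}
If $\theta$ is piecewise cubic, put $S_F\theta(X)=\sum_a\theta_{I_a}(X^a)$ for
$X\in\cl F$. The function $\Delta_F\pi=S_F\pi-1$ is affine and nonnegative on
$\cl F$. Its zero set is therefore a face of $\cl F$, possibly empty. In
particular, $E(\pi)$ is a union of cells.

\begin{definition}\label{def:cone}
A \emph{system} is a set $\Sigma$ of pairs $(\sigma,F)$, with
$\sigma\in\{1,-1\}$ and $F$ a cell, that is invariant under permutations of the
three components. Its \emph{cone} $\Cone(\Sigma)$ consists of the bounded
periodic functions $\theta\colon\R^2\to\R$ with $\theta(0)=0$ for which there is
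$C>0$ such that
\begin{equation}\label{eq:cone}
 \sigma\,S\theta\ge-C\,\Delta\pi\quad\text{on }F,
 \qquad\text{for all }(\sigma,F)\in\Sigma .
\end{equation}
A \emph{limit constraint} is a triple $(\sigma,F,F')$ such that
$(\sigma,F)\in\Sigma$ and $F'\subseteq\cl F$ is a cell on which $\Delta_F\pi$
vanishes. We allow $F'=F$. For a limit constraint we always write
\[
 F=F(I_1,I_2,I_3),\qquad F'=F(J_1,J_2,J_3),\qquad\text{so that }
 J_a\subseteq\cl I_a .
\]
\end{definition}

If $(\sigma,F,F')$ is a limit constraint, then so is $(\sigma,F,F'')$ for every
cell $F''\subseteq\cl{F'}$.

Let $\Cone_\ext$ be the cone of the system of all pairs $(\sigma,F)$. Let
$\Cone_\fac$ be the cone of the system that contains $(1,F)$ for all cells $F$,
and $(-1,F)$ for the cells $F\subseteq E(\pi)$. Clearly
$\Cone_\ext\subseteq\Cone_\fac$.

\begin{lemma}\label{lem:twocones}
\leavevmode
\begin{enumerate}[\rm(i)]
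\item $\theta\in\Cone_\ext$ if and only if $\pi\pm\epsilon\theta$ are both
minimal for some $\epsilon>0$. Hence $\pi$ is extreme if and only if
$\Cone_\ext=\{0\}$.
\item $\theta\in\Cone_\fac$ if and only if, for some $\epsilon>0$, the function
$\pi'=\pi+\epsilon\theta$ is minimal and $E(\pi)\subseteq E(\pi')$. Hence $\pi$
is a facet if and only if $\Cone_\fac=\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta\in\Cone_\fac$ and $\pi'=\pi+\theta/C$. Then $S\pi'\ge1$ on $\X$, with
equality on $E(\pi)$. As $(x,f-x,0)\in E(\pi)$ for all $x$, the function $\pi'$
is symmetric, and so it is subadditive. It vanishes on $\Z^2$. It is nonnegative,
because it is bounded and $n\pi'(x)\ge\pi'(nx)$ for all $n\ge1$. Thus $\pi'$ is
minimal. If $\theta\in\Cone_\ext$, this applies to both $\theta$ and $-\theta$.
The converse implications follow from Theorem~\ref{thm:GJ}, and the statement on
facets from Theorem~\ref{thm:facet}.
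\end{proof}

For piecewise cubic functions only the limit constraints matter. The following
estimate is a one-sided form of \cite[Theorem~3.1]{KZfacets}.

\begin{lemma}\label{lem:member}
Let $\psi$ be piecewise cubic over $\P_q$ with $\psi(0)=0$. If
$\sigma S_F\psi\ge0$ on $F'$ for every limit constraint $(\sigma,F,F')$, then
$\psi\in\Cone(\Sigma)$.
\end{lemma}

\begin{proof}
By periodicity it suffices to find $C$ for one pair $(\sigma,F)\in\Sigma$. Let
$Q$ be the zero set of $\Delta_F\pi$ in $\cl F$, so that $\sigma S_F\psi\ge0$ on
$Q$. The cases $Q=\emptyset$ and $Q=\cl F$ are clear. Otherwise write
$X\in\cl F$ as $(1-s)X_0+sX_1$, where $0\le s\le1$, $X_0\in Q$, and $X_1$ is a
convex combination of the vertices outside $Q$. Then $\Delta_F\pi(X)\ge cs$ for a
constant $c>0$. Since $S_F\psi$ is Lipschitz on $\cl F$, we also have
$\sigma S_F\psi(X)\ge-c's$ for a constant $c'$.
\end{proof}

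\section{Regularizations and Traces of Bounded Functions}\label{sec:traces}

In this section we fix a system $\Sigma$ and a function $\theta\in\Cone(\Sigma)$.
We also fix a free ultrafilter $\mathcal U$ on the positive integers. The terms
``almost everywhere'' and ``density'' refer to Lebesgue measure on the affine
hull of the set in question. On a point this is the unit mass.

\subsection{Regularizations}
We use an integral for arbitrary bounded functions, of the kind introduced by
Banach \cite{Banach}. Its standard construction is recalled in the appendix.

\begin{lemma}\label{lem:banach}
On the bounded functions $g\colon\R\to\R$ of bounded support there is a positive
linear functional $\int^*$ that extends the Riemann integral and satisfies
$\int^*g(at+b)\,dt=|a|^{-1}\int^*g(t)\,dt$ for all $a\ne0$ and all $b$.
\end{lemma}

Let $A$ be an affine space, with coordinates $t_1,\dots,t_k$ relative to an
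origin and an ordered basis $b_1,\dots,b_k$. Define $\int^*_A$ by applying
$\int^*$ first in $t_1$, then in $t_2$, and so on. The order may matter. Let $g$
be a bounded function on an open set $O\subseteq A$. For continuous $\varphi$
with compact support in $O$ we have
$|\int_A^*\varphi g|\le\sup|g|\int|\varphi|$. So there is a unique
$g^\reg\in L^\infty(O)$ with
\[
 \int_A^*\varphi\,g=\int\varphi\,g^\reg\,dt_1\cdots dt_k
 \qquad\text{for all such }\varphi .
\]
The map $g\mapsto g^\reg$ is linear and monotone, fixes continuous functions, and
commutes with restriction to open subsets. By Lemma~\ref{lem:banach}, it does not
change if we move the origin, rescale a basis vector, or add to $b_j$ a
combination of $b_1,\dots,b_{j-1}$. Thus it depends only on the \emph{flag} of
subspaces $\operatorname{span}(b_1,\dots,b_j)$.

\begin{lemma}\label{lem:commute}
Let $p\colon A\to B$ be an affine surjection, and give $B$ the image of the flag
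of $A$. If $O\subseteq A$ is open and $g$ is bounded on $p(O)$, then
$(g\circ p)^\reg=g^\reg\circ p$ almost everywhere on $O$.
\end{lemma}

\begin{proof}
Whenever the image of $b_j$ under the linear part of $p$ depends linearly on the
images of $b_1,\dots,b_{j-1}$, subtract a combination of these vectors to put
$b_j$ in the kernel. The images of the other basis vectors form an ordered basis
for the flag of $B$. In these coordinates $p$ deletes some of the variables. For
a test function $\varphi=\prod_j\varphi_j(t_j)$, integration in a deleted
variable only contributes the constant factor $\int\varphi_j$. Hence
$\int_A^*\varphi\,(g\circ p)=\int\varphi\,(g^\reg\circ p)$. Test functions of this
form determine an element of $L^\infty(O)$.
\end{proof}

Give the plane the flag defined by $e=(1,0)$. On a line or a point there is only
one flag. For a relatively open convex set $K\subseteq\R^2$, the
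\emph{regularization} of $\theta$ on $K$ is
\[
 \theta^K=(\theta|_K)^\reg\in L^\infty(K).
\]
If $K$ is a point, this is the value of $\theta$ there.

\begin{lemma}\label{lem:transfer}
Let $(\sigma,F)\in\Sigma$. Let $K_1,K_2,K_3$ be nonempty, relatively open convex
sets such that $H=F(K_1,K_2,K_3)$ lies in $F$ and $p_a(H)=K_a$ for all $a$. Then
\[
 \sigma\sum_a\theta^{K_a}(X^a)\ge-C\,\Delta_F\pi(X)
 \qquad\text{for almost every }X\in H .
\]
\end{lemma}

\begin{proof}
We choose a flag on the affine hull of $H$ whose first vector has a nonzero
multiple of $e$ in every component $a$ with $\dim K_a=2$. If there are three such
components, take $(e,e,-2e)$. If there are two, take a permutation of $(e,-e,0)$.
If there is one, use $p_a(H)=K_a$. If there is none, any flag will do. Now
regularize both sides of \eqref{eq:cone} on $H$, and apply
Lemma~\ref{lem:commute} to each $p_a$.
\end{proof}

\subsection{Traces}
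The function $\theta^K$ need not have limits at the boundary of $K$. We replace
them by averages over many scales. Let $\epsilon_n$ be a random variable such
that $\log\epsilon_n$ is uniform on $[-2n,-n]$, independent of all other random
variables below.

Let $K\subseteq\R^2$ be a relatively open simplex, and let $J$ be a relatively
open face of $\cl K$. If $J=K$, put $\omega=0$. Otherwise let $\omega$ be the
vector from the barycenter of $J$ to a uniformly random point of the opposite
face. Extend $\theta^K$ by zero to the affine hull of $K$. The \emph{trace} of
$\theta$ on $J$ from $K$ is the weak$^*$ limit
\[
 \theta^{K,J}=\ulim\bigl(x\mapsto\EE\,\theta^K(x+\epsilon_n\omega)\bigr)
 \in L^\infty(J).
\]
Thus $\theta^{K,K}=\theta^K$, and the trace at a point is a number.
Regularizations and traces inherit the periodicity of $\theta$.

We call $(K,J)$ a \emph{corner} if $K$ is a triangle and $J$ is a vertex. Only
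in that case is $\omega$ not constant. The \emph{inward cone}
$T(K,J)=\{s(x'-x):s>0,\ x'\in K\}$ does not depend on the choice of $x\in J$. For
a random vector $w\in T(K,J)$ at a corner, the \emph{bias} of $w$ is the total
variation distance between the laws of the directions of $w$ and of $\omega$. If
$(K,J)$ is not a corner, the bias is defined to be $0$.

\begin{lemma}\label{lem:approach}
Let $x\in J$ and $w\in T(K,J)$ be independent random variables with densities,
and let $w$ have bias $\delta$. Then
\[
 \bigl|\,\ulim\EE\,\theta^K(x+\epsilon_nw)-\EE\,\theta^{K,J}(x)\,\bigr|
 \le2\delta\sup|\theta| .
\]
\end{lemma}

\begin{proof}
Write $w=c\,\omega'+w'$ with $c>0$ and $w'$ parallel to $J$. Here
$\omega'=\omega$, except at a corner, where $\omega'$ is the multiple of $w$ that
leads from $J$ to the opposite side. Condition on $w$. The total variation
distance between the laws of $(x+\epsilon_nw',c\,\epsilon_n)$ and
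$(x,\epsilon_n)$ tends to $0$. Indeed, translation is continuous in $L^1$, and
the factor $c$ shifts an interval of length $n$ by the fixed amount $\log c$. By
dominated convergence, we may replace $w$ by $\omega'$ without changing the
limit. Replacing $\omega'$ by $\omega$ changes each expectation by at most
$2\delta\sup|\theta|$.
\end{proof}

In particular, the trace at an endpoint of a segment depends only on the values
of $\theta$ on the segment near that endpoint.

To pass to the limit in \eqref{eq:cone}, we have to approach $F'$ from within $F$
with small bias in all three components at once. The next lemma, proved in the
appendix, says that this is possible.

\begin{lemma}\label{lem:coupling}
Let $F=F(I_1,I_2,I_3)$ and $F'=F(J_1,J_2,J_3)\subseteq\cl F$ be cells, and let
$\delta>0$. There is a bounded random vector $W$, with a density on the linear
space parallel to $F$, such that each $W^a$ lies in $T(I_a,J_a)$ and has bias at
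most $\delta$.
\end{lemma}

\begin{proposition}[Trace inequality]\label{prop:trace}
Let $(\sigma,F,F')$ be a limit constraint. If $Y\in F'$ is a random point such
that each $Y^a$ has a density on $J_a$, then
\[
 \sigma\sum_a\EE\,\theta^{I_a,J_a}(Y^a)\ge0 .
\]
In particular, $\sigma\sum_a\theta^{I_a,J_a}\circ p_a\ge0$ almost everywhere on
$F'$.
\end{proposition}

\begin{proof}
Take $W$ from Lemma~\ref{lem:coupling}, independent of $Y$, and put
$X_n=Y+\epsilon_nW$. Then $X_n$ has a density on the affine hull of $F$, and it
lies in $F$ with probability tending to $1$. Moreover,
$\Delta_F\pi(X_n)=O(e^{-n})$. Lemma~\ref{lem:transfer} with $H=F$ gives
$\sigma\sum_a\EE\,\theta^{I_a}(X_n^a)\ge-o(1)$. Apply Lemma~\ref{lem:approach} to
each term and let $\delta\to0$. For the last assertion, take $Y$ uniform on an
arbitrary subset of $F'$ of positive measure.
\end{proof}

We need a similar inequality on slices of cells.

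\begin{lemma}\label{lem:slice}
In the setting of Lemma~\ref{lem:transfer}, let $Y\in\cl H$ satisfy
$\Delta_F\pi(Y)=0$, and let $A\subseteq\{1,2,3\}$. Suppose that $\theta^{K_a}=0$
for $a\notin A$. Suppose that, for $a\in A$, the set $K_a$ is either the point
$Y^a$ or a segment with endpoint $Y^a$. Then
$\sigma\sum_{a\in A}\theta^{K_a,Y^a}\ge0$.
\end{lemma}

\begin{proof}
Let $Z$ be uniform on $H$. The point $X_n=Y+\epsilon_n(Z-Y)$ lies in $H$, has a
density, and satisfies $\Delta_F\pi(X_n)=O(e^{-n})$. Take expectations at $X_n$
in Lemma~\ref{lem:transfer} and apply Lemma~\ref{lem:approach} for $a\in A$.
There are no corners, so there is no bias.
\end{proof}

\section{Piecewise Cubic Perturbations}\label{sec:cubic}

\begin{theorem}\label{thm:cubic}
Let $\Sigma$ be any system. If $\Cone(\Sigma)\ne\{0\}$, then $\Cone(\Sigma)$
contains a nonzero function that is piecewise cubic over $\P_q$.
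\end{theorem}

The proof occupies this section. We assume
\begin{equation}\label{eq:H}
 \text{the only piecewise cubic function in $\Cone(\Sigma)$ is $0$,}\tag{H}
\end{equation}
we fix $\theta\in\Cone(\Sigma)$, and we show that $\theta=0$. Each step builds a
piecewise cubic function from $\theta$, checks the condition of
Lemma~\ref{lem:member}, and concludes from \eqref{eq:H} that this function is
zero. Steps 1--3 show that the regularizations of $\theta$ on all faces vanish.
Steps 4 and 5 deal with the values that these regularizations do not detect.

Two of the steps use the following lemma. It is a signed version of the
perturbations supported in the interiors of triangles that appear in
\cite{BHK3,HKX}.

\begin{lemma}\label{lem:bump}
Let $\N$ be a periodic set of pairs $(\sigma,I)$, where $\sigma=\pm1$ and $I$ is
a triangle. Suppose that for every limit constraint $(\sigma,F,F')$ with
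$(\sigma,J_3)\in\N$, one of $J_1,J_2$ is a vertex and the other is a triangle $J$
with $(-\sigma,J)\in\N$. Then $\N=\emptyset$.
\end{lemma}

\begin{proof}
The triangles fall into two translation classes. Put $o(I)=1$ on one class and
$o(I)=-1$ on the other. Let $\beta_I$ be the product of the three barycentric
coordinates on $I$, and zero elsewhere. Define the continuous function
\[
 \psi=-\sum_{(s,I)\in\N}s\,\bigl(2+s\,o(I)\bigr)\,\beta_I .
\]
Let $(\sigma,F,F')$ be a limit constraint and $Y\in F'$. A negative term in
$\sigma S\psi(Y)$ comes from an index $a$ with $(\sigma,J_a)\in\N$. By hypothesis
and the symmetry of $\Sigma$, another component of $Y$ is a vertex $v$, and the
remaining index $b$ has $(-\sigma,J_b)\in\N$. The point reflection
$x\mapsto f-v-x$ takes $J_a$ to $J_b$ and $Y^a$ to $Y^b$. So $o(J_b)=-o(J_a)$ and
$\beta_{J_b}(Y^b)=\beta_{J_a}(Y^a)$, and the positive term of index $b$ cancels
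the negative term of index $a$. Different indices $a$ give different indices $b$.
Hence $\sigma S\psi(Y)\ge0$.

By Lemma~\ref{lem:member} and \eqref{eq:H}, $\psi=0$. The two possible terms on a
triangle have coefficients of absolute values $1$ and $3$, so they cannot cancel.
Thus $\N$ is empty.
\end{proof}

\subsection*{Step 1: Inequalities become equations}
We apply to the traces the cubic Bernstein--Durrmeyer operator in the form due to
Goodman and Sharma \cite{GS}. It is positive, and by \eqref{eq:aggregate} it is
compatible with the projections of cells.

\begin{lemma}\label{lem:step1}
For every limit constraint $(\sigma,F,F')$ with $\dim F'\le2$,
\[
 \sum_a\theta^{I_a,J_a}(Y^a)=0\qquad\text{for almost every }Y\in F'.
\]
\end{lemma}

\begin{proof}
Let $(s_1,s_2,s_3)$ be uniform on $\{s\in(0,1)^3:s_1+s_2+s_3=1\}$. Let $I$ be a
face, let $v_1,v_2,v_3$ be vertices of $\cl I$, not necessarily distinct, and let
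$J$ be the face with vertex set $\{v_1,v_2,v_3\}$. The point $\sum_js_jv_j$ has a
positive density on $J$. Define
\[
 c_I(v_1,v_2,v_3)=\EE\,\theta^{I,J}\Bigl(\sum_js_jv_j\Bigr),\qquad
 \psi_I=\sum_{v_1,v_2,v_3}c_I(v_1,v_2,v_3)\,
        \lambda_{v_1}\lambda_{v_2}\lambda_{v_3}.
\]
This is a piecewise cubic function with $\psi(0)=\theta(0)=0$.

Let $(\sigma,F,F')$ be any limit constraint. Write $Y\in F'$ as a convex
combination $\sum_V\mu_VV$ of all vertices of $\cl{F'}$, with every $\mu_V>0$. By
\eqref{eq:aggregate},
\begin{equation}\label{eq:step1}
 \sigma S_F\psi(Y)=\sum_{V_1,V_2,V_3}\mu_{V_1}\mu_{V_2}\mu_{V_3}
 \Bigl[\sigma\sum_ac_{I_a}(V_1^a,V_2^a,V_3^a)\Bigr].
\end{equation}
For fixed $V_1,V_2,V_3$, the random point $U=\sum_js_jV_j$ lies in a single cell
$F''\subseteq\cl{F'}$, and each $U^a$ has a density on $p_a(F'')$.
Proposition~\ref{prop:trace}, applied to $(\sigma,F,F'')$, shows that the bracket
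in \eqref{eq:step1} is nonnegative. Hence $\psi=0$ by Lemma~\ref{lem:member} and
\eqref{eq:H}, and so every bracket is zero.

If $\dim F'\le2$, then by Lemma~\ref{lem:cells}(iii) we can let $V_1,V_2,V_3$
list all vertices of $\cl{F'}$. Then $U$ has a positive density on $F'$. The
function $\sigma\sum_a\theta^{I_a,J_a}\circ p_a$ is nonnegative almost everywhere
and has expectation zero at $U$. So it vanishes almost everywhere.
\end{proof}

\subsection*{Step 2: Separation of variables on triangles}

\begin{lemma}\label{lem:step2}
On every triangle $I$, the function $\theta^I$ is almost everywhere the sum of a
bounded measurable function of $\ell_i$ and one of $\ell_j$, for some $i\ne j$.
\end{lemma}

\begin{proof}
Call a triangle \emph{split} if it has this property. Let $\N$ consist of the
pairs $(\pm1,I)$ for which $I$ is not split. Consider a limit constraint in which
$J_3$ is a triangle, so that $I_3=J_3$.

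Suppose that neither $J_1$ nor $J_2$ is a vertex. By Lemma~\ref{lem:cells}(iv),
$\cl{F'}$ contains a cell $F''=F(J_1',J_2',J_3)$ in which $J_1'$ and $J_2'$ are
edges. This cell has dimension two and projects bijectively onto $J_3$, so the
two edges are not parallel. Let $\ell_i$ be constant on $J_2'$ and $\ell_j$ on
$J_1'$. On $F''$, the point $Y^1$ is an affine function of $\ell_i(Y^3)$, and
$Y^2$ is an affine function of $\ell_j(Y^3)$. Lemma~\ref{lem:step1} for
$(\sigma,F,F'')$ shows that $J_3$ is split.

Suppose instead that, say, $J_1=\{v\}$. Then $J_2=f-v-J_3$ is a triangle and
$\dim F'=2$. By Lemma~\ref{lem:step1}, $\theta^{J_3}(z)+\theta^{J_2}(f-v-z)$ is
constant almost everywhere. So $J_3$ is split if and only if $J_2$ is.

Thus Lemma~\ref{lem:bump} applies, and $\N=\emptyset$.
\end{proof}

\subsection*{Step 3: The regularizations vanish}
The operator $L$ below commutes with the reflection $t\mapsto1-t$. In this it
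follows \cite[Lemma~5.3]{HKX}, where the values at $t$ and $1-t$ are moved to
$\frac1m$ and $1-\frac1m$.

\begin{lemma}\label{lem:step3}
$\theta^I=0$ for every face $I$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:step2}, on every edge and every triangle $I$ we can write
\begin{equation}\label{eq:ridge}
 \theta^I=\sum_{v\ne v_I}h_{I,v}(\lambda_v),\qquad h_{I,v}\in L^\infty(0,1),
\end{equation}
where $v$ runs over the vertices of $\cl I$ other than one vertex $v_I$. We make
these choices periodically. For a face $J\subseteq\cl I$, the trace
$\theta^{I,J}$ is a constant plus those terms of \eqref{eq:ridge} for which
$\lambda_v$ is not constant on $J$. This is clear if $J=I$ or $J$ is a vertex. If
$J$ is an edge of a triangle, then $\lambda_v(x+\epsilon_n\omega)$ either does
not depend on $x\in J$, or is $\lambda_v(x)$ shifted by $O(\epsilon_n)$. The
claim then follows from the continuity of translation in $L^1$.

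Write $\check h(t)=h(1-t)$. Fix a smooth function $\varphi$ with compact support
in $(0,1)$, and put
\[
 (Lh)(t)=t(1-t)^2\int h\,\varphi''+t^2(1-t)\int\check h\,\varphi''.
\]
The operator $L$ is linear, annihilates affine functions, and commutes with
$h\mapsto\check h$. Its values are cubics that vanish at $0$ and $1$. Let $\psi$
be zero at the vertices, and on the other faces let
\[
 \psi_I=\sum_{v\ne v_I}(Lh_{I,v})(\lambda_v).
\]
We claim that $S_F\psi=0$ on $F'$ for every limit constraint $(\sigma,F,F')$.

If $\dim F'=0$, then every $\lambda_v(Y^a)$ is $0$ or $1$, and the claim holds.

If $\dim F'=2$, let $\mu_1,\mu_2,\mu_3$ be the barycentric coordinates of $F'$.
By \eqref{eq:aggregate}, each $\lambda_v\circ p_a$ equals $0$, $1$, $\mu_j$ or
$1-\mu_j$ on $F'$. Collect the terms with the same $j$. Lemma~\ref{lem:step1}
becomes
\[
 g_1(\mu_1)+g_2(\mu_2)+g_3(\mu_3)=\text{constant}\qquad\text{almost everywhere},
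\]
where each $g_j$ is a sum of functions $h_{I_a,v}$ and $\check h_{I_a,v}$.
Substitute $\mu_3=1-\mu_1-\mu_2$ and apply $\partial_{\mu_1}\partial_{\mu_2}$ in
the sense of distributions. This gives $g_3''=0$, and by symmetry all $g_j$ are
affine. Collecting the terms of $S_F\psi$ in the same way, we get
$S_F\psi=\sum_j(Lg_j)(\mu_j)=0$ on $F'$.

If $\dim F'=1$, the same argument applies with one coordinate $\mu$ and one
function $g$, which is constant.

If $\dim F'\ge3$, we use induction on the dimension. The polytope $\cl{F'}$ has
at least four faces of codimension one, and the polynomial $S_F\psi$ vanishes on
all of them. Its degree is at most three, so it vanishes on $F'$. This proves the
claim.

By Lemma~\ref{lem:member} and \eqref{eq:H}, $\psi=0$. Restricting $\psi_I$ to the
segment from $v_I$ to $v$ gives $Lh_{I,v}=0$, and so $\int h_{I,v}\varphi''=0$.
As $\varphi$ was arbitrary, every $h_{I,v}$ is affine. Hence the functions
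$\theta^I$ together define a piecewise linear function. It belongs to
$\Cone(\Sigma)$ by Lemma~\ref{lem:transfer}, because an inequality between affine
functions that holds almost everywhere on a cell holds everywhere on it. By
\eqref{eq:H}, this function is zero.
\end{proof}

\subsection*{Step 4: Points of edges and ends of chords}
A \emph{chord} is a nonempty intersection of a triangle of $\P_q$ with a line on
which some $\ell_i$ is constant.

\begin{lemma}\label{lem:step4}
The function $\theta$ vanishes at every point of every edge. Its traces at both
endpoints of every chord are zero.
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$. A \emph{height function} of a face $I$ is a nonconstant affine
function $\tau$ on $\cl I$ with values in $\{0,1\}$ at the vertices. The set
$K=\{x\in I:\tau(x)=t\}$ is a point if $I$ is an edge, and a chord if $I$ is a
triangle. The vertices of $\cl K$ are the points $(1-t)v+tv'$, where $v,v'$ are
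vertices of $\cl I$ with $\tau(v)=0$ and $\tau(v')=1$. Let $c_{I,\tau}(v,v')$ be
the trace of $\theta$ at this point from $K$. We must show that all these numbers
are zero. Let $\psi$ be zero at the vertices, and on the other faces let
\begin{equation}\label{eq:psi4}
 \psi_I=\sum_\tau\ \tau\sum_{\tau(v)=0,\ \tau(v')=1}
        c_{I,\tau}(v,v')\,\lambda_v\lambda_{v'} ,
\end{equation}
where $\tau$ runs over the height functions of $I$. This function is piecewise
cubic.

Let $(\sigma,F,F')$ be a limit constraint. Let $\rho$ run over the distinct
functions on $\cl F$ of the form $\tau\circ p_a$, with $\tau$ a height function
of $I_a$. Let $A(\rho)$ be the set of indices $a$ for which
$\rho=\tau_a\circ p_a$ for a height function $\tau_a$ of $I_a$; this $\tau_a$ is
unique. For $Y=\sum_V\mu_VV\in F'$, where $V$ runs over the vertices of
$\cl{F'}$, formula \eqref{eq:aggregate} gives
\begin{equation}\label{eq:step4}
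 \sigma S_F\psi(Y)=\sum_\rho\rho(Y)\sum_{\rho(V)=0,\ \rho(V')=1}\mu_V\mu_{V'}
 \Bigl[\sigma\sum_{a\in A(\rho)}c_{I_a,\tau_a}\bigl(p_a(V),p_a(V')\bigr)\Bigr].
\end{equation}

We show that each bracket is nonnegative. Put $H=\{X\in F:\rho(X)=t\}$ and
$K_a=p_a(H)$. For $a\in A(\rho)$ we have $K_a=\{x\in I_a:\tau_a(x)=t\}$. As
$A(\rho)$ is not empty, $H=F(K_1,K_2,K_3)$. For $a\notin A(\rho)$, the function
$\rho$ does not factor through $p_a$, since by Lemma~\ref{lem:cells}(i) the
factor would be a height function. So $p_a$ maps the affine hull of $H$ onto that
of $I_a$. Then $K_a$ is relatively open in $I_a$, and $\theta^{K_a}=0$ by
Lemma~\ref{lem:step3}. The point $(1-t)V+tV'$ lies in $\cl H\cap\cl{F'}$.
Lemma~\ref{lem:slice} at this point says that the bracket is nonnegative.

Hence $\psi=0$ by Lemma~\ref{lem:member} and \eqref{eq:H}. On an edge with
endpoints $v,v'$, the two coefficients in \eqref{eq:psi4} multiply the linearly
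independent polynomials $\lambda_v^2\lambda_{v'}$ and $\lambda_v\lambda_{v'}^2$.
So the coefficients of all edges are zero.

For the triangles we repeat the argument one direction at a time. Fix $i$, and
let $\psi^{(i)}$ be obtained from \eqref{eq:psi4} by keeping only the terms in
which $I$ is a triangle and $\tau$ is a function of $\ell_i$. Suppose that
$a\ne b$ lie in $A(\rho)$ and that $I_a,I_b$ are triangles. We can move $X^a$ by
any small vector and $X^b$ by its negative without leaving $F$. So the linear
parts of $\tau_a$ and $\tau_b$ are opposite, and both are functions of the same
form $\ell_j$. Since the coefficients of edges are zero, passing from $\psi$ to
$\psi^{(i)}$ either keeps a bracket in \eqref{eq:step4} or replaces it by zero.
Thus $\psi^{(i)}=0$ as well.

On a triangle, number the barycentric coordinates so that $\lambda_1$ is a
function of $\ell_i$. The height functions that remain are $\lambda_1$ and
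$1-\lambda_1$, and
\[
 \psi^{(i)}_I=\lambda_1^2\,(c_2\lambda_2+c_3\lambda_3)
   +\lambda_1(1-\lambda_1)(c_2'\lambda_2+c_3'\lambda_3),
\]
where $c_2,c_3,c_2',c_3'$ are their four coefficients. Restriction to the sides
$\lambda_3=0$ and $\lambda_2=0$ shows that all four are zero. Since $i$ and $t$
were arbitrary, the lemma follows.
\end{proof}

\subsection*{Step 5: Points of triangles}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
By Lemmas~\ref{lem:step3} and~\ref{lem:step4}, $\theta$ vanishes on all vertices
and edges. Let $\N$ be the set of pairs $(\sigma,I)$ such that $\sigma\theta$ is
negative at some point of the triangle $I$. It suffices to verify the hypothesis
of Lemma~\ref{lem:bump}, since $\N=\emptyset$ then gives $\theta=0$.

Let $(\sigma,F,F')$ be a limit constraint in which $J_3=I_3$ is a triangle, and
let $z\in J_3$ satisfy $\sigma\theta(z)<0$. We may assume that
$\dim I_1\le\dim I_2$. Put $H=\{X\in F:X^3=z\}$ and $K_a=p_a(H)$, so that
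$H=F(K_1,K_2,K_3)$ and $\theta^{K_3}=\theta(z)$. Every $Y\in\cl{F'}$ with $Y^3=z$
lies in $\cl H$ and satisfies $\Delta_F\pi(Y)=0$. Such a point exists by
Lemma~\ref{lem:cells}(i).

If $I_1$ and $I_2$ are triangles, then $K_1$ and $K_2$ are open subsets of them.
If $I_1$ and $I_2$ are edges, then $\theta$ vanishes on them. In both cases
$\theta^{K_1}=\theta^{K_2}=0$, and Lemma~\ref{lem:slice} gives the contradiction
$\sigma\theta(z)\ge0$. By Lemma~\ref{lem:cells}(ii), it follows that $I_2$ is a
triangle and $I_1$ is a vertex or an edge. In particular, $\theta=0$ on $I_1$.

Suppose that $J_1$ is an edge, so that $J_1=I_1$. Then $K_2$ is an open subsegment
of a chord of $I_2$ parallel to $I_1$. By Lemma~\ref{lem:cells}(ii), $J_2$ is not
a vertex. By Lemma~\ref{lem:cells}(iv), we can therefore choose $Y\in\cl{F'}$
with $Y^3=z$ and with $Y^2$ in an edge. Then $Y^2$ is an endpoint both of $K_2$
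and of the chord, so $\theta^{K_2,Y^2}=0$ by Lemma~\ref{lem:step4}.
Lemma~\ref{lem:slice} again gives $\sigma\theta(z)\ge0$, a contradiction.

Hence $J_1$ is a vertex, and $J_2$ is the triangle $I_2$. On $H$ the function
$\Delta\pi$ takes arbitrarily small values. For a suitable $X\in H$, inequality
\eqref{eq:cone} thus gives
\[
 \sigma\theta(X^2)\ge-\sigma\theta(z)-C\,\Delta\pi(X)>0 .
\]
So $(-\sigma,J_2)\in\N$, as required.
\end{proof}

\section{Proof of Main Result}\label{sec:main}

Let $\Pi_{mq}$ be the set of minimal functions for $R_f(\R^2,\Z^2)$ that are
piecewise linear over $\P_{mq}$, continuous or not. A piecewise linear function
$\pi'$ over $\P_{mq}$ is given by the numbers $\pi'_I(v)$, where $I$ runs over
the faces modulo $\Z^2$ and $v$ over the vertices of $\cl I$. With
$N=[\Gamma_{mq}:\Z^2]$ there are $N$ vertices, $3N$ edges and $2N$ triangles, so
there are $13N$ coordinates. As in the proof of Lemma~\ref{lem:twocones}, $\pi'$
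is minimal if and only if
\begin{equation}\label{eq:polytope}
 \pi'(0)=0,\qquad \pi'_I(v)+\pi'_{f-I}(f-v)=1,\qquad S_F\pi'(V)\ge1 ,
\end{equation}
for all such $I$ and $v$, all cells $F$ of $\P_{mq}$, and all vertices $V$ of
$\cl F$. Up to periodicity these are $O(N^2)$ conditions. Minimal functions take
values in $[0,1]$, so $\Pi_{mq}$ is a rational polytope.

\begin{theorem}[Main Result]\label{thm:main}
Let $m\ge3$ be an integer and let $f\in\Gamma_q\setminus\Z^2$. Let $\pi$ be a
minimal valid function for $R_f(\R^2,\Z^2)$ that is piecewise linear over $\P_q$,
not necessarily continuous.
\begin{enumerate}[\rm(a)]
\item The following are equivalent:
 \begin{enumerate}[\rm(1)]
 \item $\pi$ is extreme for $R_f(\R^2,\Z^2)$;
 \item $\pi$ is a vertex of $\Pi_{mq}$;
 \item $\pi$ is not the midpoint of two distinct minimal functions that are
 piecewise cubic over $\P_q$.
 \end{enumerate}
\item The following are equivalent:
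 \begin{enumerate}[\rm(1)]
 \item $\pi$ is a facet for $R_f(\R^2,\Z^2)$;
 \item $\pi$ is the only $\pi'\in\Pi_{mq}$ with $E(\pi)\subseteq E(\pi')$;
 \item $\pi$ is the only minimal function $\pi'$ that is piecewise cubic over
 $\P_q$ and has $E(\pi)\subseteq E(\pi')$.
 \end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Cone=\Cone_\ext$ in part (a) and $\Cone=\Cone_\fac$ in part (b). By
Lemma~\ref{lem:twocones}, condition (1) says that $\Cone=\{0\}$. Condition (2)
says that $\Cone$ has no nonzero member that is piecewise linear over $\P_{mq}$,
and (3) says that it has none that is piecewise cubic over $\P_q$. So (1) implies
(2), and (3) implies (1) by Theorem~\ref{thm:cubic}.

To see that (2) implies (3), let $\psi\in\Cone$ be piecewise cubic. For each face
$I$ of $\P_q$, interpolate the values of $\psi_I$ on $\cl I\cap\Gamma_{mq}$
linearly over $\P_{mq}$, and restrict the result to $I$. This defines a function
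$\psi'$ that is piecewise linear over $\P_{mq}$. Let $F$ be a cell of $\P_q$, and
let $F^*\subseteq F$ be a cell of $\P_{mq}$. By Lemma~\ref{lem:cells}(i), the
vertices of $\cl{F^*}$ lie in $\Gamma_{mq}^3$, so the affine function
$S_{F^*}\psi'$ agrees with $S_F\psi$ at these vertices. As $\Delta_F\pi$ is
affine too, the inequalities \eqref{eq:cone} pass from $\psi$ to $\psi'$. Hence
$\psi'\in\Cone$, and $\psi'=0$ by (2).

Thus each $\psi_I$ vanishes on $\cl I\cap\Gamma_{mq}$. A closed edge contains
$m+1\ge4$ of these points, so $\psi_I$ vanishes on every edge of $\cl I$. If $I$
is a triangle, then $\psi_I$ is a multiple of the product of the barycentric
coordinates. The multiple is zero because $I$ contains a point of $\Gamma_{mq}$.
So $\psi=0$.
\end{proof}

\begin{corollary}[Algorithm]\label{cor:algorithm}
Let a minimal function $\pi$ over the standard triangulation $\P_q$ be given by
rational numbers $\pi_I(v)$. Whether $\pi$ is extreme, and whether $\pi$ is a
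facet, can be decided in time polynomial in $q$ and the length of the input.
\end{corollary}

\begin{proof}
Take $m=3$. The system \eqref{eq:polytope} has $117q^2$ variables and $O(q^4)$
constraints. For extremality, compute the rank of the constraints that are tight
at $\pi$. For facetness, turn the inequalities of the cells $F\subseteq E(\pi)$
into equations. Then minimize and maximize each coordinate by linear programming
to see whether a single point remains.
\end{proof}

Next we return to finite group problems. Part (i) of the following corollary
contains Theorem~\ref{thm:HKX}.

\begin{corollary}[Restriction]\label{cor:finite}
Let $\pi$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}[\rm(i)]
\item Let $\pi$ be continuous and $m\ge3$. Then $\pi$ is a facet if and only if
it is extreme, if and only if $\pi|_{\Gamma_{mq}}$ is extreme for
$R_f(\Gamma_{mq},\Z^2)$.
\item Let $m\ge6$. If $\pi|_{\Gamma_{mq}}$ is extreme for
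$R_f(\Gamma_{mq},\Z^2)$, then $\pi$ is a facet, whether or not it is continuous.
\end{enumerate}
\end{corollary}

\begin{proof}
There are finitely many triples in $\Gamma_{mq}^3$ up to periodicity. So the
argument of Lemma~\ref{lem:twocones} shows that $\pi|_{\Gamma_{mq}}$ is extreme
if and only if
\begin{equation}\label{eq:finite}
 \theta(0)=0,\qquad S\theta=0\quad\text{on }E(\pi)\cap\Gamma_{mq}^3
\end{equation}
has no nonzero periodic solution on $\Gamma_{mq}$. The restriction of any member
of $\Cone_\fac$ is a solution.

(i) Facets are extreme because $\Cone_\ext\subseteq\Cone_\fac$. A solution of
\eqref{eq:finite} satisfies $|S\theta|\le C\Delta\pi$ on $\X\cap\Gamma_{mq}^3$
for some $C$. Since $\pi$ is continuous, Lemma~\ref{lem:cells}(i) shows that the
linear interpolation of $\theta$ over $\P_{mq}$ lies in $\Cone_\ext$. So if $\pi$
is extreme, then so is its restriction.

Now let the restriction be extreme, and let $\pi'\in\Pi_{mq}$ satisfy
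$E(\pi)\subseteq E(\pi')$. Then $\pi'=\pi$ on $\Gamma_{mq}$. For $x$ near $0$ on
any of the six edges at the origin we have $\pi(2x)=2\pi(x)$, and hence
$\pi'(2x)=2\pi'(x)$. So $\pi'$ tends to $0$ along these edges. By subadditivity,
$\pi'$ is continuous at the origin, and then everywhere. Therefore $\pi'=\pi$,
and $\pi$ is a facet by Theorem~\ref{thm:main}(b).

(ii) A piecewise cubic $\psi\in\Cone_\fac$ vanishes on $\Gamma_{mq}$. An open
edge contains $m-1\ge5$ points of this lattice. The lattice points in an open
triangle are those of a smaller closed triangle with $m-2\ge4$ lattice points on
each side. As in the proof of Theorem~\ref{thm:main}, it follows that $\psi=0$.
Apply Theorem~\ref{thm:main}(b).
\end{proof}

\begin{corollary}[One row]\label{cor:onerow}
Let $m\ge3$ and $f\in\frac1q\Z\setminus\Z$. Let $\pi$ be a minimal function for
$R_f(\R,\Z)$ that is piecewise linear with breakpoints in $\frac1q\Z$, not
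necessarily continuous. Then $\pi$ is a facet if and only if no other piecewise
linear minimal function with breakpoints in $\frac1{mq}\Z$ satisfies all
additivity relations of $\pi$.
\end{corollary}

\begin{proof}
The function $\hat\pi(x_1,x_2)=\pi(x_1)$ is minimal for $R_{(f,0)}(\R^2,\Z^2)$
and piecewise linear over the standard triangulation. A minimal function $\pi'$
with $E(\hat\pi)\subseteq E(\pi')$ is additive and bounded on the line $x_1=0$.
So it vanishes there, and by subadditivity it depends only on $x_1$. These
functions $\pi'$ therefore correspond exactly to the one-row minimal functions
that satisfy all additivity relations of $\pi$. Apply Theorem~\ref{thm:facet},
which also holds for one row, and Theorem~\ref{thm:main}(b).
\end{proof}

\begin{remark}
By the same argument, $\hat\pi$ is extreme if and only if $\pi$ is. Two known
one-row examples thus explain the form of Theorem~\ref{thm:main}.

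First, the extreme function of \cite[Section~6]{KZfacets} that has breakpoints in
$\frac18\Z$ and is not a facet shows that (a) and (b) are different tests. By
Corollary~\ref{cor:finite}(ii), the restriction of its lift to $\Gamma_{mq}$ is
not extreme for any $m\ge6$. So the polytope $\Pi_{mq}$ in (a) cannot be replaced
by the polytope of the finite group problem.

Second, K\"oppe and Zhou \cite{KZsearch} found a continuous minimal function with
breakpoints in $\frac1q\Z$ that is not extreme, although its restriction to
$\frac1{2q}\Z$ is. Its lift is a vertex of $\Pi_{2q}$, by the continuity argument
in Corollary~\ref{cor:finite}(i). So Theorem~\ref{thm:main} fails for $m=2$.
Quadratics on a closed face are determined by their values on $\Gamma_{2q}$, so
the degree three in Theorem~\ref{thm:cubic} cannot be lowered either.
\end{remark}

\appendix

\section{Postponed Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:banach}]
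The functional $\Lambda(g)=\ulim\frac1n\sum_{j\in\Z}g(j/n)$ is positive and
linear, and it extends the Riemann integral. For an affine bijection
$\alpha(t)=at+b$, put $g^\alpha=|a|\,g\circ\alpha$. Then
$(g^\alpha)^\gamma=g^{\alpha\gamma}$. If $g$ is supported in an interval of
length $l$, then $|\Lambda(g^\gamma)|\le l\sup|g|$ for all $\gamma$. The affine
group of the line is solvable. Hence there is a left-invariant mean on the space
of all bounded functions on this group \cite{vN}. Let $\int^*g$ be the mean of
$\gamma\mapsto\Lambda(g^\gamma)$. This function of $\gamma$ is constant if $g$ is
Riemann integrable, and left invariance gives $\int^*g^\alpha=\int^*g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Put $T_a=T(I_a,J_a)$, and call $a$ a corner if $(I_a,J_a)$ is one. The three
lines $\ell_i=0$ define a fan with six rays and six open sectors. If $a$ is a
corner, then $T_a$ is one of the sectors. Fix $Y\in F'$. In the first two cases
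below, $Z\in F$ is the random point obtained by drawing $Z^1$ uniformly from
$I_1$ and then drawing $Z$ uniformly from the fiber of $F$ over $Z^1$. This is
possible by Lemma~\ref{lem:cells}(i), and $Z$ has a density on $F$. Note that the
vector from a vertex of a triangle to a uniform point of the triangle has bias
zero.

\emph{Case 1: there is at most one corner.} Number the components so that $2$
and $3$ are not corners. Take $W=Z-Y$.

\emph{Case 2: two corners have opposite sectors.} Number them $2$ and $3$. Then
$I_3-Y^3=-(I_2-Y^2)$. Let $u$ be uniform on $I_2-Y^2$ and independent of $Z$, and
for $\eta>0$ put
\[
 W=(0,u,-u)+\eta\,(Z-Y).
\]
This vector is bounded and has a density, and $W^a\in T_a$ because the $T_a$ are
convex cones. The bias of $W^1$ is zero. As $\eta\to0$, the laws of $W^2$ and
$W^3$ tend in total variation to those of $u$ and $-u$. So a small $\eta$ works.

\emph{Case 3: there are at least two corners, and no two have opposite sectors.}
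Let $2$ and $3$ be corners. Then $J_1$ is a vertex too, so $T_1$ is a relatively
open cone of the fan. The cone $T_2+T_3$ lies in an open half-plane, and it is
the union of $T_2$, $T_3$ and the cones of the fan between them. It meets $-T_1$
because $F$ is not empty. By assumption, $-T_1$ is neither $T_2$ nor $T_3$. So
$-T_1$ is a ray or sector strictly between $T_2$ and $T_3$.

Consequently, for any choice of unit vectors $u^a\in T_a$, there are positive
numbers $c_a$ with $\sum_ac_au^a=0$, unique up to a common factor. The length of
$W$ and the directions of its corner components are therefore smooth coordinates
on the cone $\{W\in T_1\times T_2\times T_3:\sum_aW^a=0\}$, and they range over a
product of intervals. Choose them independently, with the length uniform on
$(0,1)$ and each direction distributed like that of the corresponding $\omega$.
Then $W$ is bounded and has a density, and all biases are zero.
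\end{proof}

\end{document}
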